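# The Price of Split-and-Aggregate in Offline Reinforcement Learning with Heavy-Tailed Rewards

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhu et al. (2024) protect offline policy optimization against heavy-tailed rewards by fitting a Q-function on each of several data folds and acting greedily on the pointwise median or a lower quantile. We ask how much of the base learner's guarantee such a scheme can keep, in finite-horizon tabular problems with partial coverage. Suppose that, with probability $1-\eta$, a fitted Q-function has Bellman residuals between $u\ge0$ and $\lambda u$, where $\lambda>1$. Its greedy policy then has regret at most $\lambda\varepsilon$, where $\varepsilon$ is the expected total of $u$ along an optimal policy. We first show that the median of ordinary pessimistic value iteration can have constant regret while $\lambda\varepsilon$ is exponentially small in the horizon. We then show that no rule that sees only the fitted Q-functions preserves the rate of every such learner. In the worst case over learners and horizons, the best expected regret lies between constant multiples of $\varepsilon^{1-\tau_-}$ and $\varepsilon^{1-\tau_+}$, where $\tau_->0$. For fixed $\lambda$, both $\tau_-$ and $\tau_+$ equal $(1+o(1))\log\lambda/\log(1/\eta)$ as $\eta\to0$. The upper bound is attained, given the order of $\varepsilon$, by a new randomized and history-dependent rule.

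## 1 INTRODUCTION

Offline reinforcement learning (RL) faces two sources of unreliable estimates. The data may cover only a few policies, for which the usual remedy is pessimism. The rewards may also be heavy-tailed, so that error bounds for sample averages grow polynomially in the inverse failure probability.

Zhu et al. (2024) address both problems with a wrapper, `ROOM-VM`. It runs a value-based learner on $K$ folds and acts greedily on the pointwise median, or a lower quantile, of the $K$ fitted Q-functions. The learner is used as a black box. For mean estimation, this median-of-means (MM) device turns a constant success probability into $1-e^{-\Omega(K)}$ at no loss in the accuracy of a single fold. Their theory concerns value estimation under overlap or invertibility conditions. It does not determine the regret of the resulting policy under partial coverage.

A simple example shows what can go wrong. An agent must eventually take one of several exits, and later exits cost more. Each fold happens to underestimate the cost of some exit ahead, relative to the other folds, so the median favors waiting. However, the folds like different exits, and no single exit wins the median. The agent keeps waiting while the cost grows geometrically. This happens even when every fitted Q-function is a correct lower bound.

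One may hope that a better aggregation rule removes the loss. We show that a better rule removes the dependence on the horizon, but that some loss in the convergence exponent is unavoidable.

### 1.1 Contribution

We give three results for finite-horizon tabular problems. They use the guarantee described in the abstract, which pessimistic value iteration (PEVI) satisfies when rewards have a bounded $(1+\alpha)$-th central moment.

First, the median can inflate the regret guarantee by a factor exponential in the horizon $H$, and by no more than $\lambda^H$ when $\eta<1/2$ (Theorem 1). The lower bound uses ordinary PEVI and also covers lower quantiles. The regret stays constant with exponentially many samples, although the optimal policy accounts for an $\Omega(1/H)$ fraction of the data.

Second, every aggregator that sees only the fitted Q-functions loses a power of the sample size for some base learner (Theorem 2). We construct a learner whose regret on the hard instances is $\widetilde O(m^{-\alpha/(1+\alpha)})$ with probability $1-\eta$, using $m$ samples. No aggregation of up to $m$ independent runs keeps this exponent in expectation or at confidence $1-1/m$. A horizon of order $\log m$ suffices.

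Third, we propose a rule that follows one fold until a majority vetoes it. For $\eta\le1/8$ we bound its loss independently of the horizon (Theorem 3). For fixed $\lambda$, its loss in the exponent matches the lower bound to first order as $\eta\to0$ (Corollary 1).

## 2 RELATED WORKS

**Confidence Amplification.** MM goes back to Nemirovsky and Yudin (1983). Minsker (2015) and Hsu and Sabato (2016) amplify the confidence of any estimator that is usually close to a fixed target in a norm or metric. Under partial coverage, accuracy is measured along an unknown occupancy distribution, and good policies need not be close to each other. These reductions therefore do not apply directly.

**Robust and Pessimistic RL.** PEVI and single-policy coverage are studied by Jin et al. (2021) and Rashidinejad et al. (2021). Robust aggregation *inside* the Bellman updates is used by Pananjady and Wainwright (2021), Chen et al. (2023), and Cassel and Rosenberg (2026). Zhu et al. (2024) study such a variant, `ROOM-FQI`, empirically. These methods modify the learner. Wu et al. (2022) aggregate separately trained policies, but their goal is certification against poisoning. The one-round lower bounds of Ziomek et al. (2022) come from a limit on communicated bits, which we do not impose. We know of no earlier bounds on the optimal regret of black-box aggregation under partial coverage.

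**Time-Inconsistent Planning.** The chain in Theorem 1 adapts the procrastination example of Kleinberg and Oren (2014). Their agent has an assumed present bias, whereas ours acquires its bias from independent sampling noise. The error of combining values that presuppose different future actions is called strategy fusion in game search (Frank and Basin, 1998). Our algorithm uses geometrically growing budgets, as in the doubling trick of online learning.

## 3 PRELIMINARIES

**Markov decision process.** We consider a finite Markov decision process (MDP) with $D$ state-action pairs and a fixed start state. States lie in $H$ known layers. Each action either leads to a later layer or ends the episode. Let $r(s,a)$ be the mean reward and $Pf(s,a)=\mathbb E[f(S')\mid s,a]$, where every function of the state is zero after the episode ends.

A policy may be randomized and may use the whole history of the episode, including rewards. Its regret $\operatorname{Reg}(\pi)$ is $V^*-V^\pi$ at the start state. Fix $\alpha\in(0,1]$ and write $p=1+\alpha$ and $\beta=\alpha/(1+\alpha)$. The following two assumptions hold throughout.

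**Assumption 1** (Heavy-tailed rewards). At every pair, $\mathbb E|R-r(s,a)|^p\le1$. Every policy has value in $[-1,1]$ from every state.

**Assumption 2** (Independent folds). Each of $K$ folds contains $N(s,a)\ge0$ samples of $(R,S')$ at $(s,a)$. All samples are independent. The fold size is $m=\sum_{s,a}N(s,a)$.

To represent truncation of values from below, we add at each state a fictitious action *quit*, which pays $-1$ and ends the episode. This leaves $V^*$ unchanged. A policy that quits is executed by continuing arbitrarily, which raises its value by an amount in $[0,2]$. We prove upper bounds for the quitting policy, whose regret from any state is at most $4$. We prove lower bounds for the executed policy.

**Problem Formulation.** A *table* is a real function $Q$ of states and actions. We write $V(s)=\max_aQ(s,a)$ and call $r+PV-Q$ its *residual*. A *width* is a function $u\ge0$ that vanishes on quit.

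**Definition 1.** Given a width $u$ and $\lambda>1$, a table is *valid* if, at every pair,
$$u\le r+PV-Q\le\lambda u.$$
A base learner is $(u,\lambda,\eta)$-*reliable* on an MDP if its output on one fold is valid with probability at least $1-\eta$. The *coverage error* is
$$\varepsilon=\min_{\pi^*\text{ optimal}}\mathbb E^{\pi^*}\sum_tu(S_t,A_t).$$

The greedy policy of a valid table has regret at most $\lambda\varepsilon$ (Lemma 2). This guarantee only requires that one optimal policy be covered.

An *aggregator* is a possibly randomized map from the $K$ independently fitted tables to a policy. It may know the states, actions, counts, $u$, $\lambda$ and $\eta$. It does not see the samples.

**Pessimistic value iteration.** PEVI with penalty $\phi$ sets $Q(s,\text{quit})=-1$ and computes, from the last layer backwards,
$$Q(s,a)=\widehat{\mathbb E}_{s,a}\big[R+\min\{V(S'),1\}\big]-\phi(s,a).$$
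Here $\widehat{\mathbb E}_{s,a}$ is the sample average, taken to be zero if $N(s,a)=0$. For $\kappa>1$ and $\eta\in(0,1/2]$, let PEVI$(\kappa,\eta)$ use
$$\phi=\kappa\xi,\qquad \xi=(8D/\eta)^{1/p}\max\{N,1\}^{-\beta}.$$
By Lemma 1, it is $(u,\lambda,\eta)$-reliable on every MDP, with $u=(\kappa-1)\xi$ and $\lambda=(\kappa+1)/(\kappa-1)$. The factor $\eta^{-1/p}$ is the reason to amplify confidence by aggregation.

## 4 TWO AGGREGATION RULES

### 4.1 Pointwise Quantiles

For $q\in(0,1/2]$, let $\widetilde Q(s,a)$ be the $\lceil qK\rceil$-th smallest of $Q_1(s,a),\dots,Q_K(s,a)$. Let $\widehat\pi_q$ be greedy for $\widetilde Q$. For $q=1/2$ this is `ROOM-VM` with the lower median. Smaller values of $q$ give `P-ROOM-VM`, and $q=1/K$ gives the minimum.

### 4.2 Lead-and-Veto

Following a single fold avoids procrastination, but the fold may be invalid. Algorithm 1 follows a random fold while the others record how much its actions appear to cost. Write $\Delta_k(s,a)=V_k(s)-Q_k(s,a)\ge0$.

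> **Algorithm 1** (Lead-and-Veto, run afresh in each episode)
>
> **Input:** tables $Q_1,\dots,Q_K$ and budgets $B_0<B_1<\cdots$ tending to infinity.
>
> 1. Set $l=0$.
> 2. Start phase $l$. Draw a leader $i$ uniformly from $[K]$ and set $Z_k=0$ for all $k$.
> 3. At the current state $s$, the leader proposes an action $a$ that is greedy for $Q_i$. Fold $k$ *objects* if $Z_k+\Delta_k(s,a)>B_l$.
> 4. If more than $K/2$ folds object, the proposal is *vetoed*. Increase $l$ by one and go to Step 2 without acting.
> 5. Otherwise play $a$ and add $\Delta_k(s,a)$ to each $Z_k$. Go to Step 3 unless the episode has ended.

## 5 THEORY

We begin with pointwise quantiles. All proofs are in Section A1.

**Theorem 1.**

(a) If the base learner is $(u,\lambda,\eta)$-reliable and $\eta<q\le1/2$, then $\operatorname{Reg}(\widehat\pi_q)\le\lambda^H\varepsilon$ with probability at least $1-e^{-2K(q-\eta)^2}$.

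(b) For each $q\in(0,1/2]$ there are $c_q,H_q>0$ with the following property. Let the base learner be PEVI$(\kappa,\eta)$, and put $\chi=\kappa\eta^{-1/p}$. For every $H\ge H_q$ there are counts $N$ and an MDP with $H$ layers and $O_q(H)$ pairs such that
$$\lambda\varepsilon\le8e^{-c_qH/\chi},\qquad m\ge e^{c_qH/\chi},$$
and yet, whenever $1/q\le K\le e^H$,
$$\mathbb P\{\operatorname{Reg}(\widehat\pi_q)\ge1/5\}\ge1/2.$$
The optimal policy visits a single pair. For fixed $\alpha,q,\kappa,\eta$, this pair holds an $\Omega(1/H)$ fraction of the data.

In part (b), a single fold returns an exponentially accurate policy with probability $1-\eta$, so the failure is caused by aggregation. The inflation factor is superpolynomial in $H$ whenever the penalty multiplier $\chi$ is $o(H/\log H)$. The proof gives $c_q$ of order $\log^{-2}(8/q)$.

We next allow an arbitrary aggregator.

**Theorem 2.** Let $\lambda>1$ and $\eta\in(0,1/2]$. Choose $\theta\in(0,1/2]$ with $\mu:=\lambda/(1+\theta)^4>1$, and put
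$$\rho=\frac{\theta\eta}{10},\qquad\tau_-=\frac{\log\mu}{\log(\mu/\rho)}\in(0,1).$$

(a) For every integer $J\ge1$ there are a finite family of MDPs with $2J+1$ layers, a width $u$, and a base learner that is $(u,\lambda,\eta)$-reliable on the family. Every member has $\varepsilon\le\frac12(\rho/\mu)^J$. For every $K$ and every aggregator, some member has
$$\mathbb E\operatorname{Reg}\ge\tfrac12\rho^J\ge\tfrac12\varepsilon^{1-\tau_-}.$$

(b) For arbitrarily large $m$ there are a state-action space with $H=O(\log m)$ and $D=\operatorname{polylog}(m)$, counts summing to $m$, and a base learner with the following properties.

- The learner is $(u,\lambda,\eta)$-reliable on **every** MDP on this space that satisfies Assumption 1, with $u=\operatorname{polylog}(m)\max\{N,1\}^{-\beta}$.
- There is a finite family of such MDPs, each with $\varepsilon\le m^{-\beta}\operatorname{polylog}(m)$, on which every aggregator with $K\le m$ has worst-case expected regret at least $\frac18m^{-\beta(1-\tau_-)}$.

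The implicit constants depend only on $\alpha,\lambda,\eta,\theta$.

The learner in Theorem 2 is built for the proof. The theorem therefore rules out a rate-preserving reduction that works for all reliable learners. It does not rule out an aggregator tailored to one learner. The hard instances have bounded rewards, so the bound applies to every $\alpha$.

Part (b) also excludes high-probability guarantees. Executed policies have regret at most $2$, so an expected regret of at least $v$ implies regret at least $v/2$ with probability at least $v/4$. Here $v/4>1/m$ for large $m$.

The lower inequality in Definition 1 cannot be dropped. Take $J=2$, $\theta=1/2$ and $\lambda\to\infty$ in part (a). Then $\lambda\varepsilon\to0$, while every aggregator has worst-case expected regret at least $\eta^2/800$. Under the weaker guarantee that residuals lie between zero and a given width, black-box aggregation is thus inconsistent already with five layers.

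**Theorem 3.** Suppose the base learner is $(u,\lambda,\eta)$-reliable with $\eta\le1/8$. Choose $\theta\in(2\eta,1/2]$ and $\varepsilon_0\in(0,1]$, and put
$$\Gamma=\frac{\theta}{2\eta},\qquad\Lambda=\lambda(1+6\eta)+32\theta(\lambda^2-1),\qquad\tau_+=\frac{\log\Lambda}{\log\Gamma}.$$
With probability at least $1-e^{-\eta K/3}$, Algorithm 1 with budgets $B_l=\Gamma^l\varepsilon_0/(16\eta)$ has regret at most
$$\Lambda(\varepsilon+\varepsilon_0)(4/\varepsilon_0)^{\tau_+}.$$

The horizon enters only through $\varepsilon$. To compare the two bounds, let $\mathcal R(x)$ be the infimum, over $K$ and aggregators, of the worst-case expected regret. The worst case is over MDPs of any horizon, widths with $\varepsilon\le x$, and learners that are $(u,\lambda,\eta)$-reliable on the MDP.

**Corollary 1.** For $\lambda>1$, $\eta\le1/8$ and $x\le1/2$,
$$\tfrac{\rho}{2}\,x^{1-\tau_-}\le\mathcal R(x)\le2\Lambda4^{\tau_+}x^{1-\tau_+}.$$
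If $\lambda$ is fixed and $\eta\to0$, the choice $\theta=1/\log(1/\eta)$ in both theorems gives
$$\tau_\pm=(1+o(1))\frac{\log\lambda}{\log(1/\eta)}.$$

There are two ways around this barrier. The first is to strengthen the base learner as the data grow. Use PEVI$(\log m,1/\log m)$ with $\theta=1/2$ and $\varepsilon_0=1/m$. Then $\Lambda=1+O(1/\log m)$, and Theorem 3 gives regret $O(\varepsilon+1/m)$ with probability $1-\delta$ for $K=O(\log m\log(1/\delta))$. The widths grow only by a polylogarithmic factor.

The second is to open the black box, as in the works cited in Section 2. Replace each sample average in PEVI by the median of $K\ge8\log(D/\delta)$ fold averages. Let $\xi=32\max\{N,1\}^{-\beta}$ and use the penalty $2\xi$. Lemma 1 and Hoeffding's inequality give a table that is valid for $u=\xi$ and $\lambda=3$ with probability $1-\delta$. The loss in Theorem 2 is therefore a cost of aggregating finished Q-functions, and is not inherent in the statistical problem.

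## 6 CONCLUSIONS AND FUTURE WORKS

Under partial coverage, split-and-aggregate does not preserve the guarantee of a pessimistic learner. Pointwise quantiles can lose a factor exponential in the horizon. Every black-box rule loses a power of the accuracy for some learner, and Lead-and-Veto attains the smallest such power to first order as $\eta\to0$. The exact exponent for fixed $\eta$ remains open, as does the extension to function approximation.

# Supplementary Materials

## A1 THEORETICAL PROOF

### A1.1 Two Lemmas

Both lemmas follow standard arguments for pessimistic value iteration.

**Lemma 1.** Let $\xi=c_0\max\{N,1\}^{-\beta}$ with $c_0\ge3$.

(i) If $|f|\le1$ and $f$ is independent of the samples at $(s,a)$, then $\widehat{\mathbb E}_{s,a}[R+f(S')]$ differs from $(r+Pf)(s,a)$ by more than $\xi(s,a)$ with probability at most $8c_0^{-p}$.

(ii) With probability at least $1-8Dc_0^{-p}$, PEVI with penalty $\phi\ge\xi$ has residual in $[\phi-\xi,\phi+\xi]$ at all $D$ pairs.

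*Proof.* If $N=0$, the error is at most $3$, because $|r|=|Q^*-PV^*|\le2$. Otherwise, the centered variable $R+f(S')-r-Pf$ has $L^p$ norm at most $2$. For independent centered $X_i$ and $1\le p\le2$, von Bahr and Esseen (1965) show that $\mathbb E|\sum X_i|^p\le2\sum\mathbb E|X_i|^p$. The error therefore has $p$-th moment at most $8N^{-\alpha}$, and Markov's inequality gives (i).

Fitted values on later layers are independent of the samples at $(s,a)$. Hence (i) applies to each of the $D$ backups. Suppose all their errors are at most $\xi$. Backward induction gives $Q\le Q^*\le1$, so the truncation at $1$ is inactive. The residual is then $\phi$ minus the error. ∎

Let $g(s,a)=V^*(s)-Q^*(s,a)\ge0$, so that $\operatorname{Reg}(\pi)=\mathbb E^\pi\sum_tg(S_t,A_t)$. Define the optimal cost-to-go for the cost $g+u$ by
$$W=g+u+Pw,\qquad w(s)=\min_aW(s,a).$$
At the start state, $w\le\varepsilon$.

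**Lemma 2.** Let $Q_k$ be valid, with residual $b_k$. Put $W_k(s,a)=V^*(s)-Q_k(s,a)$ and $w_k=V^*-V_k$. Then
$$W\le W_k\le\lambda W,\qquad w\le w_k\le\lambda w.\tag{1}$$
Start any policy at $s$. Let $\nu$ be a stopping time, where the decision to stop at time $t$ precedes the transition at time $t$. Then
$$\mathbb E\Big[\sum_{t<\nu}(g+b_k)(S_t,A_t)+w_k(S_\nu)\Big]=w_k(s)+\mathbb E\sum_{t<\nu}\Delta_k(S_t,A_t).\tag{2}$$
In particular, the greedy policy of $Q_k$ has regret at most $\lambda\varepsilon$.

*Proof.* Subtracting $Q_k=r+PV_k-b_k$ from $Q^*=r+PV^*$ gives
$$w_k(s)+\Delta_k(s,a)=W_k(s,a)=(g+b_k+Pw_k)(s,a).$$
Thus $W_k$ is the optimal cost-to-go for the cost $g+b_k$. This cost lies between $g+u$ and $\lambda(g+u)$, which proves (1). Telescoping the display proves (2). For the last claim, note that $\Delta_k=0$ along the greedy policy. ∎

### A1.2 Proof of Theorem 1

Write $j=\lceil qK\rceil\le(K+1)/2$.

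**Part (a).** By Hoeffding's inequality, fewer than $qK$ tables are invalid with the stated probability. Their number is then at most $j-1\le K-j$. Hence each entry of $\widetilde Q$ lies between the corresponding entries of two valid tables, and (1) gives $W\le V^*-\widetilde Q\le\lambda W$. The action $\hat a$ chosen at $s$ therefore satisfies $W(s,\hat a)\le\lambda w(s)$.

By induction on $h$, the regret from a state with at most $h$ layers remaining is at most
$$g(s,\hat a)+\lambda^{h-1}Pw(s,\hat a)\le\lambda^{h-1}W(s,\hat a)\le\lambda^hw(s).$$

**Part (b).** *Construction.* Let $a_0=2^{-16}$, $L=\lceil a_0^{-1}\log(8/q)\rceil$, $H_q=L+2$ and $T=H-2$. The states are $s_0,s_1,\dots,s_T$, in successive layers, and $z_0,\dots,z_{L-1}$, in the last layer.

- At the start state $s_0$, *safe* ends the episode and *enter* leads to $s_1$.
- At $s_h$ with $1\le h\le T$, *stop* leads to $z_{h\bmod L}$ with probability $\rho_h$ and otherwise ends the episode. For $h<T$, *wait* leads to $s_{h+1}$.
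- Each $z_i$ has $H$ actions. These are the only actions with nonzero rewards.

Thus $LH\le D\le(L+2)H$. The penalty is $cN(s,a)^{-\beta}$ with $c=\kappa(8D/\eta)^{1/p}\ge4$.

Each action at $z_i$ has $M=\lceil(4c)^{1/\beta}\rceil$ samples per fold, so $cM^{-\beta}\in[1/8,1/4]$. Its reward is
$$-\tfrac14+Y(I-\omega),\qquad I\sim\text{Bernoulli}(\omega),\quad\omega=\frac{a_0}{HM},\quad Y=(HM)^{1/p}.$$
The central $p$-th moment is at most $2\omega Y^p\le1$. Define
$$v=\tfrac14+\omega Y+cM^{-\beta}\in[\tfrac38,\tfrac34],\qquad\sigma=\frac YM=H^{1/p}M^{-\beta}\in\Big[\frac1{64(L+2)\chi},\frac14\Big],$$
and set $\rho_h=(1+\sigma)^{(h-T)/L}$.

Give safe $N_0$ samples per fold, and give each enter, stop and wait pair $N_1$ samples, where
$$N_0=\Big\lfloor\Big(\frac c{2\rho_1}\Big)^{1/\beta}\Big\rfloor,\qquad N_1=\Big\lceil\Big(\frac{8(L+2)c}{\rho_1\sigma}\Big)^{1/\beta}\Big\rceil.$$
Then $cN_0^{-\beta}\in[2\rho_1,4\rho_1]$, and $\zeta:=cN_1^{-\beta}$ satisfies $(L+2)\zeta\le\rho_1\sigma/8$.

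All policy values lie in $[-1/4,0]$, and safe is the unique optimal action at $s_0$. Hence $\lambda\varepsilon\le2cN_0^{-\beta}\le8\rho_1$. Moreover,
$$\rho_1\le e^{-\sigma H/(4L)}\le e^{-c_qH/\chi},\qquad c_q=\frac1{256L(L+2)},$$
and $m\ge N_0\ge1/\rho_1$. For fixed $\alpha,q,\kappa,\eta$, both $M$ and $N_1$ are $O(N_0)$, so $m=O(HN_0)$.

*A likely event.* Call a fold *low at $z_i$* if all $HM$ of its Bernoulli variables there vanish, and *high* otherwise. A low fold has $V_k(z_i)=-v$, and a high fold has $V_k(z_i)\ge-v+\sigma$. The probability of being high is at most $a_0$, and that of being low is at most $e^{-a_0}$. These outcomes are independent across folds and states. We require three events.

1. *At each $z_i$, at least $j$ folds are low.* Failure requires at least $(K+1)/2$ high folds at some $z_i$. Since $K\ge1/q\ge2$, this has probability at most
$$L\,2^Ka_0^{(K+1)/2}\le4\log(8K)(4a_0)^{(K-1)/2}\le1/8.$$
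2. *Fewer than $j$ folds are low at every $z_i$.* The expected number of such folds is at most $Ke^{-a_0L}\le j/8$. Failure has probability at most $1/8$.
3. *In every fold, each empirical transition frequency of stop is within $\zeta$ of $\rho_h$.* We have $N_1\zeta^2\ge c^2\ge16H$. By Hoeffding's inequality, failure has probability at most $2KHe^{-32H}\le1/8$.

All three hold with probability at least $5/8$. Assume that they do.

*The policy procrastinates.* By the third event, $Q_k(s_h,\text{stop})$ lies between $\rho_h\min\{V_k(z_{h\bmod L}),1\}-2\zeta$ and $\rho_h\min\{V_k(z_{h\bmod L}),1\}$. The first event then gives
$$\widetilde Q(s_h,\text{stop})\le-\rho_hv.$$

Let $1\le h\le T-L$. The next $L$ stop actions lead to all of the $z_i$, each with probability at most $(1+\sigma)\rho_h$. Each wait incurs the penalty $\zeta$. A fold that is high somewhere therefore has
$$Q_k(s_h,\text{wait})\ge-\rho_h(1+\sigma)(v-\sigma)-(L+2)\zeta\ge-\rho_hv+\frac{\rho_h\sigma}4-\frac{\rho_1\sigma}8>-\rho_hv.$$
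By the second event, the same holds for $\widetilde Q(s_h,\text{wait})$. So wait beats both stop and quit.

At the start state, every fold has
$$Q_k(s_0,\text{enter})\ge-\rho_1v-3\zeta>-\rho_1,\qquad Q_k(s_0,\text{safe})\le-2\rho_1.$$
Hence $\widehat\pi_q$ enters and reaches $s_{T-L+1}$. Every continuation from there has value at most $-\rho_{T-L+1}/4\le-1/5$, while the optimal value is zero. ∎

### A1.3 Proof of Theorem 2

The construction repeats one dilemma $J$ times. A single table recommends an action that all the others reject. Ignoring a valid table wastes value that it had counted on. Following an invalid one makes the next, larger dilemma much more likely. We balance the two risks exactly.

**Part (a).** *Construction.* Let $L=\lceil4J/\eta\rceil$, so that $2J/L\le\eta/2$ and $J/L\ge\eta/5$. Put
$$x_h=\tfrac12(\rho/\mu)^{J+1-h}\quad(1\le h\le J+1),\qquad\text{so that }\rho x_{h+1}=\mu x_h.$$
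The MDPs are indexed by sets $\mathcal B\subset[L]$ of size $2J$. For $h\le J$ and $i\in[L]$, there is a state $s_h$ in layer $2h-1$ and a state $y_{h,i}$ in layer $2h$. The last layer contains $s_{J+1}$ and $z_1,\dots,z_L$, each with one action. The start state is $s_1$.

The following display defines the MDPs, together with $L$ tables $Q^{(1)},\dots,Q^{(L)}$ that do not depend on $\mathcal B$. Each MDP entry lists the mean reward and the transition. With the remaining probability, the episode ends. Every table assigns $-1$ to quit.

| Pair | If $i\notin\mathcal B$ | If $i\in\mathcal B$ | $Q^{(i)}$ | $Q^{(k)}$, $k\ne i$ |
|---|---|---|---|---|
| $(s_h,i)$ | $-(\mu-1)x_h$; to $y_{h,i}$ w.p. $\rho$ | $-(\mu-1)x_h$; to $y_{h,i}$ w.p. $1/2$ | $0$ | $-(\mu-1)x_h$ |
| $(y_{h,i},\text{drop})$ | $0$; to $s_{h+1}$ w.p. $1$ | $0$; to $s_{h+1}$ w.p. $2\rho$ | $0$ | $0$ |
| $(y_{h,i},\text{follow})$ | $0$; to $z_i$ w.p. $x_{h+1}$ | $-\theta x_{h+1}$; to $s_{h+1}$ w.p. $\theta$ | $(1-1/\mu)x_{h+1}$ | $-\theta x_{h+1}$ |
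| $z_i$ | $1$ | $1$ | $1-1/\mu$ | $-\theta$ |
| $s_{J+1}$ | $0$ | $0$ | $0$ | $0$ |

A negative reward is paid only if the episode ends at that step, and is scaled to have the stated mean. Such a step ends the episode with probability at least $1/2$, so these rewards lie in $[-1/2,0]$. All other rewards are deterministic. The negative means along any path have total magnitude at most $(\rho+\theta)\sum_hx_{h+1}<1/2$. Hence Assumption 1 holds.

*Reliability.* Let $u=1/\mu$ at the action of each $z_i$, and $u=0$ elsewhere. The tables satisfy
$$V^{(k)}(s_h)=0,\qquad V^{(k)}(y_{h,i})=(1-1/\mu)x_{h+1}\mathbb 1\{k=i\}.$$
Fix $k\notin\mathcal B$. The residual of $Q^{(k)}$ at $(s_h,k)$ is
$$-(\mu-1)x_h+\rho(1-1/\mu)x_{h+1}=0.$$
By direct substitution, it also vanishes at every other pair outside the $z_i$. For follow with $i\in\mathcal B$, this uses $k\ne i$. At $z_i$ the residual is $1/\mu$ or $1+\theta$, and both lie in $[u,\lambda u]$. Thus $Q^{(k)}$ is valid.

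The base learner outputs a uniformly random one of the $L$ tables. It fails with probability at most $2J/L\le\eta/2$.

*Regret.* Temporarily give $s_{J+1}$ the reward $x_{J+1}=1/2$. We claim that the optimal value at $s_h$ is then $x_h$. Suppose this holds at $s_{h+1}$. If $i\notin\mathcal B$, both actions at $y_{h,i}$ are worth $x_{h+1}$. If $i\in\mathcal B$, drop is worth $2\rho x_{h+1}$ and follow is worth $0$. In both cases, action $i$ at $s_h$ is worth $-(\mu-1)x_h+\rho x_{h+1}=x_h$, which proves the claim.

In the original MDP, every policy therefore has value at most $x_1-\frac12\mathbb P^\pi(\text{reach }s_{J+1})$. Choosing some $i\notin\mathcal B$ and then follow achieves $x_1$. This optimal policy reaches $z_i$ with probability $\mu x_1$, so $\varepsilon\le x_1$. We conclude that
$$\operatorname{Reg}(\pi)\ge\tfrac12\,\mathbb P^\pi(\text{reach }s_{J+1}).\tag{3}$$

*Averaging over $\mathcal B$.* Fix the internal randomness of a policy. As long as $s_{J+1}$ can still be reached, all observed rewards are zero and the visited states are determined by the actions. The policy thus specifies indices $i_1,\dots,i_J$ and a set $F$ of rounds in which it follows, none of which depend on $\mathcal B$.

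A round with drop reaches the next $s_h$ with probability $\rho$ in every MDP. A round with follow does so with probability $(\theta/2)\mathbb 1\{i_h\in\mathcal B\}$. Let $\mathcal B$ be uniformly random. It contains any given $f\le J$ distinct indices with probability
$$\prod_{l=0}^{f-1}\frac{2J-l}{L-l}\ge(J/L)^f\ge(\eta/5)^f.$$
Consequently,
$$\mathbb E_{\mathcal B}\,\mathbb P^\pi(\text{reach }s_{J+1})\ge\rho^{J-|F|}\Big(\frac\theta2\cdot\frac\eta5\Big)^{|F|}=\rho^J.\tag{4}$$
Averaging extends (4) to randomized policies. The law of the aggregator's input does not depend on $\mathcal B$. Hence (3) and (4) give expected regret at least $\rho^J/2$ for some $\mathcal B$. Finally, $\rho^J=(2x_1)^{1-\tau_-}\ge\varepsilon^{1-\tau_-}$.

**Part (b).** We turn the learner into one that is reliable on all MDPs. Add a start state $s_0$ with two actions. One, *safe*, ends the episode, and the other, *enter*, leads to $s_1$. A hidden bit determines which action is which. All $L$ tables assign $0$ to both. Now $H=2J+2$ and $D=\Theta(JL)$. Put
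$$c_0=\big(16(L+1)D/\eta\big)^{1/p},\qquad\xi=c_0\max\{N,1\}^{-\beta},\qquad u=2\xi/\theta.$$

*The learner.* It estimates the residuals of the $L$ tables by sample averages. A table *passes* if its estimated residuals at all $D$ pairs lie in $[u+\xi,\lambda u-\xi]$. If at least $L-2J$ tables pass, the learner outputs a uniformly random one of all $L$ tables. Otherwise it runs PEVI with penalty $u+\xi$.

Consider any MDP satisfying Assumption 1. Since $|V^{(k)}|\le1$, Lemma 1 shows that the following hold together with probability at least $1-\eta/2$:

- every estimated residual has error at most $\xi$, so every passing table is valid;
- PEVI has residuals in $[u,u+2\xi]\subset[u,\lambda u]$.

On this event the output is invalid with probability at most $2J/L\le\eta/2$. The learner is therefore reliable.

*The hard family.* Choose counts, the same for all members, such that:

- at each $z_i$, $\mu u\in[(1+\theta)^{-2},(1+\theta)^{-1}]$;
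- both actions at $s_0$ have the same width $u_0\in[3x_1/\theta,6x_1/\theta]$;
- at the remaining pairs, $u\in[x_1/(4H),x_1/(2H)]$.

Such integer counts exist for large $J$, because $c_0\to\infty$. They satisfy
$$x_1^{-1/\beta}\le m\le J^{O(1)}x_1^{-1/\beta},\tag{5}$$
so $\log m=\Theta(J)$.

Give safe the reward $(1+\theta)^2u_0$. At every other pair except the $z_i$, add the deterministic amount $(1+\theta)u$ to the reward. Assumption 1 still holds for large $J$. For $k\notin\mathcal B$, the residuals of $Q^{(k)}$ at all $D$ pairs now lie in
$$\Big[(1+\theta)u,\ \frac{\lambda u}{1+\theta}\Big]\subset[u+2\xi,\ \lambda u-2\xi].\tag{6}$$
At $z_i$, this follows from $1/\mu\ge(1+\theta)u$ and $1+\theta\le(1+\theta)^3\mu u$.

The additions after $s_0$ total at most $x_1$ along any path, and safe pays at least $3x_1$ more than enter. So safe is optimal and (3) still holds. By (5),
$$\varepsilon=u_0\le m^{-\beta}\operatorname{polylog}(m).$$

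The additions reveal nothing about $\mathcal B$. Suppose first that the aggregator receives $K$ independent uniform tables. With a uniform hidden bit, its policy enters with probability $1/2$. By (3) and (4), its average regret is at least $\rho^J/4$.

*Coupling.* By (6), the learner outputs a uniform table unless some estimated residual has error above $\xi$. In the hard family, $R+V^{(k)}(S')$ lies in an interval of length $4$. Also $N\xi^2\ge c_0^2\ge16LD$. By Hoeffding's inequality, such an error occurs in some fold with probability at most
$$2KLD\,e^{-2LD}.$$
This is $o(\rho^J)$, because $K\le m=e^{O(J)}$ and $LD\ge J^2$. Regret is bounded, so for large $J$ some member of the family has expected regret at least $\rho^J/8$. By (5), $\rho^J=(2x_1)^{1-\tau_-}\ge m^{-\beta(1-\tau_-)}$. ∎

### A1.4 Proof of Theorem 3

By Chernoff's bound, at most $2\eta K\le K/4$ tables are invalid with probability at least $1-e^{-\eta K/3}$. Fix such tables. All expectations below are over the episode and the leaders.

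Consider a phase that starts at $s$ with budget $B$. Let $X$ be the sum of $g$ over the actions played in the phase. Let $S^+$ be the state at which it ends, with $w(S^+)=0$ if the episode has ended.

*A valid leader $i$.* Here $\Delta_i=0$ throughout the phase. Equations (1) and (2) give
$$\mathbb E[X+w(S^+)]\le\lambda w(s).\tag{7}$$
To bound the probability of a veto, let the leader's greedy policy run to the end of the episode. For valid $k$ we have $g+b_k\le\lambda(g+b_i)$. Applying (2) to $k$ and to $i$ gives
$$\mathbb E\sum_t\Delta_k=\mathbb E\sum_t(g+b_k)-w_k(s)\le\lambda w_i(s)-w_k(s)\le(\lambda^2-1)w(s).$$
A veto requires $\sum_t\Delta_k>B$ for at least $K/4$ valid folds. By Markov's inequality,
$$\mathbb P(\text{veto})\le4(\lambda^2-1)w(s)/B.\tag{8}$$

*An arbitrary leader.* For valid $k$, stop at the first proposal to which $k$ objects, or at the end of the phase if that comes earlier. The sum of $\Delta_k$ before this time is at most $B$. Let $E_k$ be the event that $k$ objects to no action that is actually played in the phase. On $E_k$, the stopping time is the end of the phase. All terms on the left of (2) are nonnegative, so
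$$\mathbb E\big[\mathbb 1_{E_k}\{X+w(S^+)\}\big]\le\lambda w(s)+B.$$
The counters never decrease within a phase. A fold that objects to some played action therefore objects to the last played action, and at most $K/2$ folds do so. Hence $E_k$ always holds for at least $K/4$ valid folds. Summing over valid $k$ gives
$$\mathbb E[X+w(S^+)]\le4\{\lambda w(s)+B\}.\tag{9}$$

*Combining the phases.* Define three quantities:

- $P_l$ is the probability that phase $l$ starts;
- $d_l$ is the expectation of $w$ at its initial state, counted as zero if it does not start;
- $G_l$ is the expected sum of $g$ over the earlier phases.

Write $y_l=B_lP_l$. Each new leader is invalid with probability at most $2\eta$, independently of the past. Thus (7)–(9) imply
$$G_{l+1}+d_{l+1}\le G_l+\lambda(1+6\eta)d_l+8\eta y_l,$$
$$y_{l+1}\le\Gamma\{4(\lambda^2-1)d_l+2\eta y_l\}.$$
Let $\Psi_l=G_l+d_l+16\eta y_l$. Since $16\eta\Gamma=8\theta$ and $\theta\le1/2$,
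$$\Psi_{l+1}\le G_l+\Lambda d_l+(8+16\theta)\eta y_l\le\Lambda\Psi_l.$$
Also $\Psi_0\le\varepsilon+\varepsilon_0$.

Take $l=\lceil\log(4/\varepsilon_0)/\log\Gamma\rceil$, so that $16\eta y_l\ge4P_l$. The regret from any state is at most $4$. Therefore
$$\operatorname{Reg}\le G_l+4P_l\le\Psi_l\le\Lambda^l(\varepsilon+\varepsilon_0)\le\Lambda(\varepsilon+\varepsilon_0)(4/\varepsilon_0)^{\tau_+}.\qquad∎$$

### A1.5 Proof of Corollary 1

For the lower bound, apply Theorem 2(a) with the smallest $J\ge1$ such that $\frac12(\rho/\mu)^J\le x$. Then $(\rho/\mu)^{J-1}\ge2x$, so $\rho^J\ge\rho x^{1-\tau_-}$. For the upper bound, apply Theorem 3 with $\varepsilon_0=x$ and let $K\to\infty$.

Finally, fix $\lambda$ and take $\theta=1/\log(1/\eta)$. This choice is admissible in both theorems for small $\eta$. As $\eta\to0$, both $\mu$ and $\Lambda$ tend to $\lambda$. Both $\log(\mu/\rho)$ and $\log\Gamma$ equal $(1+o(1))\log(1/\eta)$, which gives the stated form of $\tau_\pm$. ∎
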